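\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\aDim}{aDim}
\DeclareMathOperator{\odim}{odim}
\newcommand{\mh}{\mathrm{MH}}
\newcommand{\odimFS}[1]{\odim_{\textup{FS}}^{#1}}
\newcommand{\aDimFS}[1]{\aDim_{\textup{FS}}^{#1}}

\title{A Short Proof That One Adaptive Trailing Head\\
Can Outperform Many Oblivious Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-head finite-state gambler bets on the bits of a sequence while its
trailing heads reread earlier bits. Cruz, Glashausser, and Lutz (2026) used
Kolmogorov complexity to show that the oblivious multi-head finite-state
dimension of a binary sequence can exceed its adaptive two-head finite-state
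strong predimension by more than $0.3$. We give a short, self-contained proof
of their theorem. It uses a sequence of repeated random words, a four-state
gambler, Markov's inequality, and the Borel--Cantelli lemma. The same proof
gives a gap of $1$, the largest possible, which answers a question from their
paper.
\end{abstract}

\section{Introduction}

Finite-state dimension~\cite{DLLM04} and its strong counterpart~\cite{AHLM07}
measure how hard it is for a finite automaton to profit from betting on an
infinite sequence. Huang, Li, Lutz, and Lutz~\cite{HLLL26} extended this model
with one-way \emph{trailing heads}, which reread the sequence behind the
\emph{leading head}. Their heads are \emph{oblivious}: the position of a head
depends only on the time. Cruz, Glashausser, Li, and Lutz~\cite{CGLL26} allowed
\emph{adaptive} heads, whose moves may depend on the data, and showed that this
adds predictive power for each fixed number $h\geq 2$ of heads.

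Cruz, Glashausser, and Lutz~\cite{CGL26} then compared one adaptive trailing
head with any finite number of oblivious ones. Their main theorem gives a binary
sequence $S$ such that
\begin{equation}\label{eq:cgl}
    \aDimFS{(2)}(S)<\odimFS{\mh}(S)-0.3.
\end{equation}
Their adaptive head moves at an irrational speed, set by the bias of a
Martin-L\"of random sequence. To show that oblivious heads cannot do as well,
they combine a deviation bound for biased random sequences, three estimates of
conditional Kolmogorov complexity, and a lemma from~\cite{CGLL26} that converts
such estimates into bounds on capital. They leave the largest possible gap open.

We prove~\eqref{eq:cgl} without any of these tools. For each $j\geq 2$,
independently choose a uniformly random word $w_j$ of length $j$, and let $S$ be
the concatenation of the \emph{stages}
\[0^j\,\underbrace{w_j\,w_j\cdots w_j}_{j\text{ copies}}\,1^j,
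\qquad j=2,3,4,\ldots.\]
We show that, with probability $1$,
\begin{equation}\label{eq:ours}
    \aDimFS{(2)}(S)=0\qquad\text{and}\qquad\odimFS{\mh}(S)=1.
\end{equation}
An adaptive head that pauses once per stage stays about one word behind the
leading head, and so it predicts almost every bit. An oblivious head lags by
either a bounded or a linear distance. In the first case it supplies only a few
bits of memory, and in the second it has not yet reached the current stage. An
oblivious gambler therefore meets every copy of $w_j$ knowing almost nothing
about it.

Several ingredients come from earlier work. Repeating random words is an
established way to defeat algorithms with little memory; see
Gagie~\cite{Gagie07}. The closest construction we know is that of Mayordomo,
Moser, and Perifel~\cite[Theorem~4.3]{MMP09}, who repeat a random word of each
length polynomially many times to separate Lempel--Ziv compression from
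polylogarithmic-space compression. Smith~\cite{Smith16} studied multi-head
automata as predictors of periodic words, and markers that steer an adaptive
head appear in~\cite{CGLL26}. Our Observation~\ref{obs:lag} is a weak form of
the constant-speed observation of~\cite{HLLL26}, and the averaging in
Lemma~\ref{lem:block} is an elementary relative of the simulation arguments
in~\cite{HLLL26} and~\cite[Lemma~3.3]{CGLL26}. Our contribution is to base the
separation on an unbounded but sublinear lag, and to delimit the stages so that
four states can maintain that lag.

Sections~\ref{sec:prelim} and~\ref{sec:mhfsd} fix the notation and the model,
and Section~\ref{sec:seq} describes the sequences. The adaptive upper bound
(Theorem~\ref{thm:ub}) is in Section~\ref{sec:ub}, and the oblivious lower bound
(Theorem~\ref{thm:lb}) is in Section~\ref{sec:lb}. Section~\ref{sec:main}
combines them.

\section{Preliminaries}\label{sec:prelim}

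Strings and sequences are binary and indexed from $0$. We put
$[m:n]=\{m,\ldots,n-1\}$ and $S[m:n]=S[m]\cdots S[n-1]$, and $w^k$ denotes $k$
consecutive copies of $w$. Logarithms have base $2$.

Only two results are used without proof. \emph{Markov's inequality} says that
$\Pr[X>a]\leq\mathbb{E}[X]/a$ for a random variable $X\geq 0$ and $a>0$. The
\emph{Borel--Cantelli lemma} says that if the probabilities of a sequence of
events have a finite sum, then almost surely only finitely many of the events
occur.

\section{Multi-Head Finite-State Dimensions}\label{sec:mhfsd}

We work in the model of~\cite{CGL26}, over the binary alphabet.

\subsection{Gamblers}

An \emph{$h$-head finite-state gambler} $G$ consists of a finite state set $Q$,
an initial state, an initial capital $c_0\geq 0$, a transition function
\[\delta:Q\times\{0,1\}^h\to Q\times\{0,1\}^{h-1},\]
and a rational probability distribution $\beta(q)$ on $\{0,1\}$ for each
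$q\in Q$. On input $S$, let $q(n)$ be the state and $\pi_i(n)$ the position of
head $i$ at the start of step $n=0,1,2,\ldots$. Every head starts at $0$. Head
$h$ is the leading head, and $\pi_h(n)=n$. In step $n$ the gambler bets
$\beta(q(n))$ on $S[n]$ and then computes
\[\delta\big(q(n),(S[\pi_1(n)],\ldots,S[\pi_h(n)])\big)
=\big(q(n+1),(r_1,\ldots,r_{h-1})\big).\]
Each trailing head $i<h$ moves to $\pi_i(n+1)=\pi_i(n)+r_i$. We say that it
\emph{pauses} if $r_i=0$. Its \emph{lag} in step $n$ is $n-\pi_i(n)$, the number
of its earlier pauses.

\subsection{Obliviousness}

The gambler is \emph{oblivious} if the positions $\pi_i(n)$ are the same for all
inputs. The word \emph{adaptive} indicates that no such restriction is imposed.

\begin{observation}[cf.~\cite{HLLL26}]\label{obs:lag}
    For every oblivious gambler there are constants $c\in\N$ and
    $\sigma\in[0,1)$ such that each head $i$ is either \emph{near}, meaning
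    $n-c\leq\pi_i(n)\leq n$ for all $n$, or \emph{far}, meaning
    $\pi_i(n)\leq\sigma n+c$ for all $n$.
\end{observation}
\begin{proof}
    We may compute the positions on the all-zero input. There each state
    determines both the moves and the next state, so the moves are eventually
    periodic, say with period $\ell$. A head that does not pause during the
    period has bounded lag. A head that does has
    $\pi_i(n)\leq(1-1/\ell)n+O(1)$.
\end{proof}

\subsection{Gales and Dimensions}

The \emph{gain} of $G$ on an interval $I$ of indices is
\[\prod_{n\in I}2\beta(q(n))(S[n]),\]
which is at most $2^{|I|}$. The capital $d_G(S[0:n])$ is $c_0$ times the gain on
$[0:n]$. For $s\geq 0$, the \emph{$s$-gale} of $G$ is
\[d_G^{(s)}(S[0:n])=2^{(s-1)n}d_G(S[0:n]).\]
It \emph{succeeds} on $S$ if these values are unbounded, and it \emph{strongly
succeeds} if they tend to infinity. The \emph{adaptive $h$-head strong
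predimension}, the \emph{oblivious $h$-head predimension}, and the
\emph{oblivious multi-head dimension} of $S$ are
\begin{align*}
    \aDimFS{(h)}(S)&=\inf\{s: d_G^{(s)}\text{ strongly succeeds on $S$ for some
    $h$-head $G$}\},\\
    \odimFS{(h)}(S)&=\inf\{s: d_G^{(s)}\text{ succeeds on $S$ for some oblivious
    $h$-head $G$}\},\\
    \odimFS{\mh}(S)&=\inf_{h\geq 1}\odimFS{(h)}(S).
\end{align*}
All three lie in $[0,1]$, because betting evenly strongly succeeds for every
$s>1$.

\section{Constructing the Sequences}\label{sec:seq}

Given words $w_j\in\{0,1\}^j$ for $j\geq 2$, define
\begin{equation}\label{eq:S}
    S=B_2B_3B_4\cdots,\qquad\text{where }B_j=0^j\,(w_j)^j\,1^j.
\end{equation}
\emph{Stage $j$} is the interval $[t_j:t_{j+1}]$ occupied by $B_j$. It consists
of $j+2$ \emph{blocks} of length $j$. Thus $t_2=0$ and $t_{j+1}-t_j=j(j+2)$, so
\begin{equation}\label{eq:t}
    t_j\sim j^3/3.
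\end{equation}
Within a stage, each block is bitwise at most the next one:
\begin{equation}\label{eq:mono}
    S[n-j]\leq S[n]\qquad\text{for all }n\in[t_j+j:t_{j+1}].
\end{equation}
This inequality can be strict only when $n$ is in the second or the last block.

\section{Upper Bound for One Adaptive Trailing Head}\label{sec:ub}

The upper bound needs no randomness.

\begin{theorem}\label{thm:ub}
    Every sequence $S$ of the form~\eqref{eq:S} has $\aDimFS{(2)}(S)=0$.
\end{theorem}

For rational $\varepsilon\in(0,1)$, let $G_\varepsilon$ be the following
two-head gambler, with initial capital $1$.
\begin{itemize}
    \item Its state is the pair $(a,b)\in\{0,1\}^2$ of bits read in the previous
    step by the trailing head and the leading head, respectively. The initial
    state is $(1,1)$.
    \item The trailing head pauses exactly when the state is $(1,1)$ and the
    leading head reads $0$.
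    \item In state $(a,b)$ it \emph{guesses} $a$, betting $1-\varepsilon$ on $a$
    and $\varepsilon$ on the other bit.
\end{itemize}

\begin{lemma}\label{lem:guess}
    For all $j\geq 2$ and $n\in[t_j+j:t_{j+1}]$, the guess of $G_\varepsilon$ in
    step $n$ is $S[n-j]$.
\end{lemma}
\begin{proof}
    We use induction on $j$, with the invariant that step $t_j$ begins in state
    $(1,1)$ with lag $j-2$. This holds for $j=2$.

    Since $S[t_j]=0$, the trailing head pauses in step $t_j$, and its lag becomes
    $j-1$. We check in order that it pauses in no later step $n$ of the stage. If
    $n$ is in the first block, then $b=S[n-1]=0$, so there is no pause.
    Otherwise $n-1>t_j$, so the lag in step $n-1$ was $j-1$, and
    \begin{equation}\label{eq:state}
        q(n)=(S[n-j],S[n-1]).
    \end{equation}
    The guess is therefore as claimed. A pause would require $S[n-j]=1$ and
    $S[n]=0$, contrary to~\eqref{eq:mono}.

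    Hence the lag is still $j-1$ at $n=t_{j+1}$, and~\eqref{eq:state} holds there
    too. The last block is $1^j$, so that state is $(1,1)$, as the invariant
    requires.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
    By Lemma~\ref{lem:guess}, wrong guesses occur only in the first, second, and
    last blocks of each stage. For $n$ in stage $j$, the number $e(n)$ of wrong
    guesses before step $n$ is thus at most $3j^2$, which is $o(n)$
    by~\eqref{eq:t}. Given $s>0$, choose $\varepsilon$ with
    $2^s(1-\varepsilon)>1$. Then
    \[d_{G_\varepsilon}^{(s)}(S[0:n])\geq
    \big(2^s(1-\varepsilon)\big)^n\varepsilon^{e(n)}\longrightarrow\infty.
    \qedhere\]
\end{proof}

\section{Lower Bound for Many Oblivious Trailing Heads}\label{sec:lb}

\begin{theorem}\label{thm:lb}
    If the words $w_j\in\{0,1\}^j$ are independent and uniformly random, then the
    sequence~\eqref{eq:S} almost surely has $\odimFS{\mh}(S)=1$.
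\end{theorem}

Fix an oblivious gambler $G$ with any number of heads. Take $c$ and $\sigma$
from Observation~\ref{obs:lag}, and let $C=2^c|Q|$. When $G$ enters a copy of
$w_j$, the earlier copies can affect its bets only through its state and the
preceding $c$ bits. These have $C$ possible values, and we simply sum over them.

\begin{lemma}\label{lem:block}
    For all sufficiently large $j$, the expected gain of $G$ on each of the $j$
    copies of $w_j$ in stage $j$ is at most $C$.
\end{lemma}
\begin{proof}
    By~\eqref{eq:t}, all large $j$ satisfy $\sigma t_{j+1}+c<t_j$, so the far
    heads stay in $[0:t_j]$ throughout stage $j$. Condition on
    $w_2,\ldots,w_{j-1}$. As $G$ is oblivious, this fixes the bit read by each
    far head in each step of stage $j$, while $w_j$ remains uniform.

    Let $[m:m+j]$ be the block holding the given copy. For $q\in Q$,
    $u\in\{0,1\}^c$, and $x\in\{0,1\}^j$, simulate steps $m,\ldots,m+j-1$ from
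    state $q$ as follows. Keep every head at its scheduled position $\pi_i(n)$,
    ignoring the moves output by $\delta$. Give the far heads their fixed bits,
    and let the near heads, including the leading head, read from the string $ux$
    written on $[m-c:m+j]$. If $p_k$ is the simulated state at the start of step
    $m+k$, put
    \[g_{q,u}(x)=\prod_{k=0}^{j-1}2\beta(p_k)(x[k]).\]
    For fixed $q$ and $u$, the state $p_k$ depends only on $x[0:k]$. Averaging
    over the bits of $x$ from last to first therefore shows that $g_{q,u}$ has
    mean $1$.

    The actual gain on the block is $g_{q,u}(w_j)$ with $q=q(m)$ and
    $u=S[m-c:m]$. This pair may depend on $w_j$, but in every case the gain is at
    most
    \[\sum_{q\in Q}\ \sum_{u\in\{0,1\}^c}g_{q,u}(w_j),\]
    and this sum has mean $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
    For large $j$, Lemma~\ref{lem:block} and Markov's inequality show that the
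    probability of a gain above $j^3$ on at least one of the $j$ copies of $w_j$
    is at most $C/j^2$. By the Borel--Cantelli lemma, almost surely this happens
    for only finitely many $j$. In that case, the gain on stage $j$ is at most
    $2^j\cdot(j^3)^j\cdot 2^j$ for all large $j$. For $n$ in stage $j$, the
    unfinished stage contributes a factor of at most $2^{j(j+2)}$, so
    \[\log d_G(S[0:n])\leq O(1)+\sum_{i=2}^{j-1}(2i+3i\log i)+j(j+2)
    =O(j^2\log j).\]
    This bound is $o(n)$ by~\eqref{eq:t}. Hence, almost surely,
    $d_G^{(s)}(S[0:n])\to 0$ for every $s<1$.

    Up to the names of the states and the initial capital, which only scales
    $d_G$, there are countably many gamblers. So almost surely the same
    conclusion holds for all oblivious gamblers at once, and
    $\odimFS{(h)}(S)=1$ for every $h$.
\end{proof}

\section{Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
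    Some sequence $S\in\{0,1\}^\omega$ satisfies
    \[\aDimFS{(2)}(S)=0\qquad\text{and}\qquad\odimFS{\mh}(S)=1.\]
    In particular, $\aDimFS{(2)}(S)<\odimFS{\mh}(S)-0.3$.
\end{theorem}
\begin{proof}
    By Theorem~\ref{thm:lb}, some sequence of the form~\eqref{eq:S} satisfies the
    second equality. By Theorem~\ref{thm:ub}, it also satisfies the first.
\end{proof}

Cruz, Glashausser, and Lutz~\cite[Section~7]{CGL26} ask whether the best gap
available from their bounds, $\max_p p\,\mathrm{H}(p)/2\approx 0.31$ with
$\mathrm{H}$ the binary entropy, is the largest possible. Since both quantities
in Theorem~\ref{thm:main} always lie in $[0,1]$, the largest possible gap is
exactly $1$.

\end{document}
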